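# How Many Circulant Matrices Do Alternating Circulant Random Features Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating circulant random features approximate a semigroup kernel by mixing the columns of $m$ random circulant matrices. In this paper, we determine how accurate these features become when their output weights are chosen optimally. We study the exponential-semigroup kernel on a cube $[r,R]^d$ with fixed $0<r<R$, scaled so that its values stay away from 0 and 1. The output dimension is a fixed multiple of $d$, and $m\le d$. We measure the mean squared error of the best linear model for one fixed kernel function, under a worst-case input distribution. Independent features have error $O(1/d)$. We prove that alternating circulant features have error $(m^{-2}+d^{-1})d^{o(1)}$, with matching lower and upper bounds. If the input coordinates are first permuted at random, a threshold appears: the error is $d^{-o(1)}$ for $m=o(\log^{3/2}d)$, and $d^{-1+o(1)}$ for $m\ge C_0\log^{3/2}d$ with $C_0$ a constant. In this setting, the original choices $m=2$ and $m=\log_2d$ attain no polynomial rate, with or without the permutation.

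## 1 Introduction

Random features turn a kernel machine into a linear model. For a semigroup kernel $k(x+y)$ on positive vectors, Yang et al. (2014) use the features $e^{-Wx}$, where $W\in\mathbb R_+^{D\times d}$ has independent rows. Encoding one input takes $O(Dd)$ time.

Mukuta, Ushiku, and Harada (2018) reduced this cost to $O(mD\log d)$ with alternating circulant random features (ACRF). Each column of a $d\times d$ block is taken from one of $m$ independent circulant matrices. They showed that, for a fixed one-dimensional kernel, the correlation between two features decays exponentially in $d$. They noted that in practice the kernel is rescaled with $d$, and they reported that linear classifiers work well with $m=2$ and $m=\log_2d$.

This leaves open how large $m$ must be under that rescaling. A variance calculation cannot answer the question, because a trained model chooses its own output weights and may cancel the error caused by weight sharing. Indeed, in the experiments of Mukuta et al., a large error in the Gram matrix often coexists with good accuracy.

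In this paper, we analyze the whole linear span of the features. We consider the exponential-semigroup kernel with parameter $1/d$ on $[r,R]^d$, with $D/d$ fixed and $m\le d$. Errors refer to one kernel function and a worst-case input distribution. In this setting, our contributions are as follows:

- We prove that the best linear model on ACRF has squared error $(m^{-2}+d^{-1})d^{o(1)}$, whereas equal weights give $\Omega(1/m)$. Thus $m=d^{1/2+o(1)}$ circulant matrices are necessary and sufficient for the rate $d^{-1+o(1)}$ of independent features.
- We prove that one random permutation of the input lowers this requirement to $m=\Theta(\log^{3/2}d)$. Below that order, no output weights give any polynomial rate.
- The lower bounds allow an intercept and coefficients of any size. The upper bounds are attained by a data-independent signed reweighting of the features.

## 2 Background

We fix $0<r<R$ and an integer $s\ge1$, and write $h=R-r$. The dimension $d$ is a sufficiently large power of 2, $D=sd$, and $1\le m\le d$. Positive constants $c,C$ depend only on $r,R,s$ and may change between occurrences. "With high probability" (w.h.p.) means with probability tending to 1 as $d\to\infty$, uniformly in $m$.

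Inputs lie in $\mathcal X=[r,R]^d$. The exponential-semigroup kernel is

$$k(z)=\prod_{j=1}^dk_1(z_j),\qquad k_1(t)=e^{-\beta\sqrt t},\qquad z=x+y.$$

We take $\beta=1/d$. This is the only nondegenerate order, since $k\to0$ uniformly if $\beta d\to\infty$ and $k\to1$ if $\beta d\to0$. It is equivalent to $\beta=d^{-1/2}$ for histograms with entries of order $1/d$.

We have $k_1(t)=E_{w\sim p}[e^{-tw}]$ for the Lévy density $p(w)=\frac{1}{2\sqrt\pi d}w^{-3/2}e^{-1/(4d^2w)}$. For $t>0$, it satisfies

$$\Pr(w>t)\le\frac1{d\sqrt t},\qquad E\min(1,tw)\le\frac{2\sqrt t}d,\qquad p(w)\ge\frac{w^{-3/2}}{4d}\ \ (w\ge1/d).\tag{1}$$

One ACRF block uses a *pool* of $md$ independent variables $w^{(l)}_t\sim p$, with $t\in\mathbb Z_d$ and $1\le l\le m$. It also uses independent uniform labels $l_j\in\{1,\dots,m\}$. Its entries are

$$W_{ij}=w^{(l_j)}_{i-j},\qquad i,j\in\mathbb Z_d.$$

The matrix $W$ stacks $s$ independent blocks, and $W_i$ denotes its $i$-th row. Each row has independent entries with law $p$. Rows $i$ and $i+\Delta$ of a block share exactly the variables

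$$W_{ij}=W_{i+\Delta,j+\Delta},\qquad j\in J_\Delta:=\{j:l_j=l_{j+\Delta}\}.\tag{2}$$

We use three classical polynomial inequalities. A polynomial $q$ of degree $t$ on $[0,1]$ satisfies $\|q\|_\infty\le(t+1)\|q\|_2$ (Nikolskii) and $\|q'\|_\infty\le2t^2\|q\|_\infty$ (Markov). A monic polynomial of degree $t$ has $L^1$ norm at least $4(|I|/4)^{t+1}$ on any interval $I$ (Korkin–Zolotarev).

## 3 Related Work

Table 1 places our results beside the guarantee for independent features. We know of no earlier bounds for optimally weighted ACRF.

Table 1: Squared errors in the setting of Section 2. The error with optimal weights is defined in Eq. (3), and the worst case over input distributions is shown.

| Method | Output weights | Encoding time | Squared error |
|---|---|---|---|
| Random Laplace features | equal | $O(Dd)$ | $O(1/d)$ |
| ACRF | equal | $O(mD\log d)$ | $\Omega(1/m)$ |
| ACRF | optimal | $O(mD\log d)$ | $(m^{-2}+d^{-1})d^{o(1)}$ |
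| Permuted ACRF, $m=o(\log^{3/2}d)$ | optimal | $O(mD\log d)$ | $d^{-o(1)}$ |
| Permuted ACRF, $m=\lceil C_0\log^{3/2}d\rceil$ | optimal | $O(D\log^{5/2}d)$ | $d^{-1+o(1)}$ |

**Structured Features.** Fastfood (Le, Sarlós, and Smola 2013), circulant features (Yu et al. 2015), and their generalization by Choromanski and Sindhwani (2016) use symmetric weight distributions. Mahabadi, Silwal, and Wagner (2026) proved near-subgaussian concentration for Fastfood and extended it to radial kernels. These results do not cover positive weights. Dick, Goda, and Murata (2021) analyzed equal-weight integration with Toeplitz samples, where reusing samples can inflate the variance. Our Theorem 1 is an elementary observation of the same kind.

**Lower Bounds.** Avron et al. (2017) proved lower bounds for spectral approximation by random Fourier features. Yehudai and Shamir (2019) showed that random features cannot efficiently approximate a single neuron. Our target is easy for independent features, so the gap we prove is caused by weight sharing.

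**Reweighting Random Nodes.** Optimal weights can greatly improve quadrature on random nodes (Bach 2017; Migliorati and Nobile 2018; Ehler, Gräf, and Oates 2019). These works use independent nodes. The rows of ACRF are dependent, and we need quadrature rules that remain stable as nodes are removed from the pool.

Our proofs also use Prony's annihilating polynomials, the local Poincaré argument of irregular sampling (Gröchenig 1992), a permanent estimate of the type proved by Bobkov (2005), and harmonic analysis on subsets of fixed size (see Filmus 2016).

## 4 Reweighted Alternating Circulant Random Features

### 4.1 Method

We consider two modifications that leave the order of the encoding cost unchanged. The first is to choose the output weights freely. We take the kernel function $f(x)=k(x+r\mathbf 1)$ as the target. For a distribution $\mu$ on $\mathcal X$, we define

$$\mathcal E(\mu)=\inf_{c_0,\dots,c_D\in\mathbb R}\Big\|c_0+\sum_{i=1}^Dc_ie^{-W_ix}-f(x)\Big\|^2_{L^2(\mu)}.\tag{3}$$

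The coefficients may depend on $W$ and $\mu$. A lower bound on $\mathcal E(\mu)$ therefore applies to every way of training a linear model. It also applies to every bilinear kernel estimate built from the features, evaluated at $y=r\mathbf 1$.

The second modification, *permuted ACRF*, applies one uniformly random permutation to the input coordinates before encoding. If $\mu$ is exchangeable, the permutation does not change $\mathcal E(\mu)$, because $f$ is symmetric.

The upper bounds use only the first block. Let $P$ be the unordered set of its $md$ pool values, which are almost surely distinct. Let $S_i\subset P$ be the set of entries of row $i$. We will construct a real function $\omega$ on the $d$-subsets of $P$ and use

$$\hat k(z)=\frac1d\sum_{i\in\mathbb Z_d}\omega(S_i)e^{-W_iz}.\tag{4}$$

### 4.2 Analysis: Lower Bounds

We first evaluate equal weights.

**Theorem 1.** *For $z=2r\mathbf 1$, the variance of $\frac1D\sum_ie^{-W_iz}$ is at least $c/m$.*

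*Proof.* Write $k_1(4r)/k_1(2r)^2=e^{b/d}$, where $b=2\sqrt{2r}-2\sqrt r>0$. By Eq. (2) and Jensen's inequality, two rows of one block satisfy

$$E[e^{-W_iz}e^{-W_{i+\Delta}z}]=k(z)^2E[e^{b|J_\Delta|/d}]\ge k(z)^2e^{b/m}.$$

Every covariance within a block is thus at least $bk(z)^2/m$, and the $s$ blocks are independent. □

Next, we allow arbitrary weights.

**Theorem 2.** *There are distributions $\mu,\mu'$ on $\mathcal X$, not depending on the draw of $W$, with $\mu$ exchangeable, such that w.h.p. ACRF satisfies*

$$\mathcal E(\mu)\ge\frac{c}{d\log^{14}d},\tag{5}$$

$$\mathcal E(\mu)\ge\exp\Big(-\frac{C\log d}{\log(2+m^{-2}\log^3d)}\Big),\tag{6}$$

$$\mathcal E(\mu')\ge(m^{-2}+d^{-1})\,e^{-C\sqrt{\log d}}.\tag{7}$$

*Eqs. (5) and (6) also hold for permuted ACRF.*

The pool contains few large weights. Eq. (6) exploits the small number of their values, and Eq. (7) the small number of distances between their positions. We must first exclude the possibility that huge coefficients make the small weights useful.

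We write a linear model as $g(x)=c_0+\sum_ia_ie^{-W_i(x-r\mathbf 1)}$. Let $\mu_0$ be uniform on $\{r,R\}^d$.

**Lemma 1.** *W.h.p., every row satisfies $\sum_j\min(1,hW_{ij})\le2\log d$, and the following holds for every $g$. The error $\delta_0=\|g-f\|_{L^2(\mu_0)}$ is at least $c/(\sqrt d\log^7d)$, and $\delta_0\le2$ implies $\|a\|_1\le d^3$.*

*Proof.* By Eq. (1), $E\exp(\sum_j\min(1,hW_{ij}))\le C$. Markov's inequality and a union bound give the claim about rows.

Put $b_{ij}=\tanh(hW_{ij}/2)\le\min(1,hW_{ij})$. In expectation, a row has at least $16\log d$ entries above $(32\log d)^{-2}$. By Chernoff's bound, w.h.p. every row $i$ has a set $A_i$ of three columns on which $b_{ij}\ge b_*:=c/\log^2d$.

Consider

$$Z=\sum_{i\ne i'}\sum_{|A|=3}\prod_{j\in A}b_{ij}b_{i'j}.$$

Given the labels, a term involving $q$ distinct pool variables has expectation at most $(C/d)^q$. For rows in different blocks, $q=6$. For $i'=i+\Delta$ in one block, $q\ge6-t$, where $t=|A\cap(A+\Delta)|$. Here $t\le2$, because $\Delta$ has even order.

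There are $O(d^{3-t})$ sets $A$ with a given $t$, except that there are $O(d^2)$ when $t=2$ and $\Delta=d/2$. Hence each pair of rows contributes $O(d^{-3})$, apart from $O(d)$ pairs that contribute $O(d^{-2})$. So $EZ=O(1/d)$, and w.h.p. $Z\le d^{-1/2}$. In particular, the sets $A_i$ are distinct.

Let $\chi_j=1$ if $x_j=r$ and $\chi_j=-1$ if $x_j=R$. On $\{r,R\}^d$,

$$g=c_0+\sum_i\tilde a_i\prod_j(1+b_{ij}\chi_j),\qquad \tilde a_i=a_i\prod_j\frac{1+e^{-hW_{ij}}}2.$$

The Fourier–Walsh coefficients of $g$ therefore satisfy

$$\sum_i|\hat g(A_i)|\ge(b_*^3-Z/b_*^3)\|\tilde a\|_1\ge\tfrac12b_*^3\|\tilde a\|_1.$$

The same expansion for $f$ gives $\hat f(A)=\Theta(d^{-|A|})$ for $|A|\le3$. Parseval's identity now yields

$$\|\tilde a\|_1\le C\log^6d\,(\sqrt d\,\delta_0+d^{-2}).\tag{8}$$

Since $(1+e^{-t})/2\ge e^{-\min(1,t)}$, the row bound gives $|a_i|\le d^2|\tilde a_i|$. This proves the bound on $\|a\|_1$. Finally, the coefficients of degree one give

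$$c\le\sum_j\hat f(\{j\})\le\sqrt d\,\delta_0+2\|\tilde a\|_1\log d.$$

Together with Eq. (8), this proves the lower bound on $\delta_0$. □

We now define the test distributions. Let $\rho\in[0,1/2]^d$ and let $N$ be a positive integer. Draw $\epsilon$ uniformly from $[0,1]$, and draw $u,v$ independently and uniformly from $\{0,h/N,\dots,h\}$. Then, independently for each $j$, set

- $x_j=r+u$ with probability $\epsilon\rho_j$,
- $x_j=r+v$ with probability $\epsilon\rho_j$,
- $x_j=r$ otherwise.

We call the resulting law $\mu_{\rho,N}$. We also write

$$g(x)-f(x)=c_0+\int e^{-w^t(x-r\mathbf 1)}d\sigma(w),\qquad\sigma=\sum_ia_i\delta_{W_i}-e^{-2r\sum_jw_j}p^{\otimes d}.$$

**Lemma 2.** *Assume the row bound of Lemma 1 and $\|a\|_1\le d^3$. Let $Q$ have degree $N$, leading coefficient $\pm1$, and all roots in $[0,1]$. Assume $Q(1)=0$ and $Q\ge0$ on $[0,1]$. Put $\lambda(w)=Q(e^{-hw/N})$ and*

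$$M_1(\rho)=\int\sum_j\rho_j\lambda(w_j)\,d\sigma,\qquad M_2(\rho)=\int\sum_{j\ne j'}\rho_j\rho_{j'}\lambda(w_j)\lambda(w_{j'})\,d\sigma.$$

*Then*

$$|M_1(\rho)|,\ |M_2(\rho)|\le C^N\log^5d\,\big(\|g-f\|_{L^2(\mu_{\rho,N})}+d^{-1}\big).\tag{9}$$

*Moreover, $\bar\lambda:=E_{w\sim p}[e^{-2rw}\lambda(w)]\ge C^{-N}/d$.*

*Proof.* Given $\epsilon,u,v$, the mean of $g-f$ is

$$G(\epsilon)=c_0+\int\prod_j\big(1-\epsilon\rho_j(2-e^{-uw_j}-e^{-vw_j})\big)d\sigma.$$

For $t\ge1$, the coefficient of $\epsilon^t$ has absolute value at most $(d^3(2\log d)^t+C^t)/t!$. Truncating $G$ at degree $O(\log d)$ thus changes it by at most $1/d$ on $[0,1]$. By the Nikolskii and Markov inequalities, the coefficients of $\epsilon$ and $\epsilon^2$ are at most $C\log^5d\,(\|G\|_2+d^{-1})$ in absolute value. Jensen's inequality gives $\|G\|_2\le(N+1)\|g-f\|_{L^2(\mu_{\rho,N})}$ for every $u,v$.

Write $Q(X)=\sum_tq_tX^t$, so that $\sum_t|q_t|\le2^N$. The functional $F\mapsto\sum_tq_tF(th/N)$ annihilates constants and maps $u\mapsto e^{-uw}$ to $\lambda(w)$. Applying it in $u$ to the coefficient of $\epsilon$ gives $M_1$. Applying it in both $u$ and $v$ to the coefficient of $\epsilon^2$ gives $M_2$. This proves Eq. (9).

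For the last claim, restrict the expectation to $w\in[N,2N]$ and use Eq. (1). The variable $e^{-hw/N}$ then ranges over the fixed interval $[e^{-2h},e^{-h}]$, where the Korkin–Zolotarev inequality applies. □

*Proof of Theorem 2.* Each distribution below contains $\mu_0$ as a mixture component of weight at least $1/3$. Lemma 1 therefore gives Eq. (5). Let $\delta$ be the $L^2$ error of $g$ under the distribution being considered. We may assume $\delta\le1$, so $\|a\|_1\le d^3$. Write $\rho^0=\frac14\mathbf 1$.

*Eq. (6).* Put $T=m^{-2}\log^3d$, and let $T_0$ be a large constant. If $T\le T_0$, take $\mu=\mu_0$. Then Eq. (6) follows from Eq. (5) by enlarging its constant. Otherwise, set

$$\nu=\lceil10\log d/\log T\rceil,\qquad N=3\nu,\qquad\mu=\tfrac12(\mu_0+\mu_{\rho^0,N}).$$

This distribution is exchangeable, and $\nu\ge\log d/\log\log d$.

By Eq. (1), the $s$ pools contain in expectation at most $\nu/2$ variables above $\tau=(2sm/\nu)^2$. W.h.p. they contain at most $\nu$. Let $w_{(1)},\dots,w_{(\nu)}$ be the largest pool variables, and choose

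$$Q(X)=(1-X)^\nu\prod_{t=1}^\nu\big(X-e^{-hw_{(t)}/N}\big)^2.$$

Every entry of $W$ then satisfies $0\le\lambda(W_{ij})\le(h\tau/N)^\nu\le(CT^{-1}\log^3T)^\nu$. Since $d^4\le T^{0.4\nu}$, the atoms of $\sigma$ contribute at most $(CT^{-1/2})^\nu$ to $M_1(\rho^0)$ in absolute value. The continuous part contributes $-\frac d4k_1(2r)^{d-1}\bar\lambda\le-C^{-\nu}$.

These constants do not depend on $T_0$. For large $T_0$, we obtain $|M_1(\rho^0)|\ge C^{-\nu}$. As $\log^5d\le2^\nu$, Eq. (9) gives $\delta+d^{-1}\ge C^{-\nu}$. For large $T_0$, the right side exceeds $d^{-1/2}$, so $\delta\ge\frac12C^{-\nu}$. This proves Eq. (6).

*Eq. (7).* Set $N=\lceil\sqrt{\log d}\rceil$ and $K=me^{4N}$. If $K^2>d/4$, Lemma 1 gives Eq. (7) with $\mu'=\mu_0$. Otherwise, let

$$\rho_j=\tfrac14\big(1+\cos(2\pi\xi j/d+\phi)\big),$$

where $\xi\in\mathbb Z_d$ and $\phi\in[0,2\pi]$ are independent and uniform. Take

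$$\mu'=\tfrac13\big(\mu_0+\mu_{\rho^0,N}+E_{\xi,\phi}\,\mu_{\rho,N}\big),\qquad Q(X)=(1-X)^N.$$

Define an even function on $\mathbb Z_d$ by $\Lambda(0)=0$ and

$$\Lambda(\Delta)=\int\sum_j\lambda(w_j)\lambda(w_{j+\Delta})\,d\sigma\qquad(\Delta\ne0).$$

Let $\hat\Lambda(\xi)=\sum_\Delta\Lambda(\Delta)\cos(2\pi\xi\Delta/d)$. Then

$$16M_2(\rho^0)=\hat\Lambda(0),\qquad16E_\phi M_2(\rho)=\hat\Lambda(0)+\tfrac12\hat\Lambda(\xi).$$

We apply Eq. (9), take the mean square over $\xi$, and use Parseval's identity. This gives

$$\Big|\sum_\Delta\Lambda(\Delta)\Big|+\Big(\sum_\Delta\Lambda(\Delta)^2\Big)^{1/2}\le C^N(\delta+d^{-1}).\tag{10}$$

Call a pool variable large if it exceeds $e^{-6N}/h$. Their expected number is at most $Cme^{3N}$, so w.h.p. there are at most $K$. Let $\mathcal D\subset\mathbb Z_d$ consist of 0 and the differences of their subscripts. Then $|\mathcal D|\le K^2\le d/4$.

If $\Delta\notin\mathcal D$, one of $W_{ij},W_{i,j+\Delta}$ is not large, so $\lambda(W_{ij})\lambda(W_{i,j+\Delta})\le e^{-6N^2}\le d^{-6}$. Consequently,

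$$\Lambda(\Delta)\le d^{-2}-d\,k_1(2r)^{d-2}\bar\lambda^2\le-C^{-N}/d.$$

We sum over $\Delta\notin\mathcal D$ and apply Eq. (10), using the Cauchy–Schwarz inequality on $\mathcal D$:

$$C^{-N}\le\Big|\sum_{\Delta\notin\mathcal D}\Lambda(\Delta)\Big|\le KC^N(\delta+d^{-1}).$$

Since $m\le\sqrt d$, it follows that $\delta\ge e^{-CN}/m$. This proves Eq. (7). □

### 4.3 Analysis: Upper Bounds

**Theorem 3.** *There is a constant $C_0$ such that the following holds for $C_0\log^{3/2}d\le m\le d$. W.h.p. over $P$, there is a function $\omega$ for which Eq. (4) satisfies, for every $z\in[2r,2R]^d$,*

$$E\big[(\hat k(z)-k(z))^2\mid P\big]\le\begin{cases}C(m^{-2}+d^{-1})&\text{for ACRF},\\ Cd^{-1}\log d&\text{for permuted ACRF}.\end{cases}$$

The exponent $3/2$ has a simple interpretation. In the variable $y=\sqrt w$, the function $e^{-tw}$ is a Gaussian. Up to errors polynomially small in $d$, its width and bandwidth are both of order $\sqrt{\log d}$. The pool has density of order $m/y^2$. It reaches the required sampling rate over the whole width when $m/\log d\gtrsim\sqrt{\log d}$.

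For the proof, we set

$$n=\log d,\quad\Omega=\sqrt{40Rn},\quad\ell=\frac1{20\Omega},\quad L=\lceil\log n\rceil,\quad B=(4+2/r+240R)n.$$

Let $Y$ be the smallest positive multiple of $2L\ell$ with $rY^2\ge n$, so $rY^2=(1+o(1))n$. We choose $C_0\ge1$ so that $m\ell\ge\max(64B,128Y^2)$.

For $U\subset P$, write $\Sigma(U)=\sum_{w\in U}w$. We call $U$ *light* if

$$|U|\le d,\qquad\Sigma(U)\le B,\qquad\sum_{w\in U}\min(1,\Omega^2w)\le B.$$

Let $\mathcal B$ be the space of real even $L^2$ functions whose Fourier transform is supported in $[-\Omega,\Omega]$.

**Lemma 3.** *W.h.p., for every light $U$ and every $\varphi\in\mathcal B$,*

$$\int_0^\infty\varphi^2\le\frac Cm\sum_{w\in P\setminus U,\ w\le Y^2}e^{2rw}\varphi(\sqrt w)^2+C\int_Y^\infty\varphi^2.\tag{11}$$

*Proof.* Divide $(0,Y]$ into $O(n)$ cells of length $\ell$, with right endpoints $y_a=a\ell$. Group them into windows of $2L$ consecutive cells. We call the points $\sqrt w$, $w\in P$, nodes.

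By Eq. (1), the right half of cell $a$ contains at least $m\ell/(4y_a^2)$ nodes in expectation. Call the cell good if its right half contains at least $m\ell/(8y_a^2)$ nodes, and bad otherwise. Chernoff's bound for the total count shows that a given set of cells are all bad with probability at most $\exp(-\sum_am\ell/(32y_a^2))$. Hence the following hold w.h.p.:

- Every window has at least $L$ good cells. The failure probability is $O(n)4^Le^{-4L}$.
- Every cell with $y_a^2\le m\ell/\sqrt n$ is good. The failure probability is $O(n)e^{-\sqrt n/32}$.

In the right half of cell $a$ we have $w\ge y_a^2/4$. A light set therefore removes at most $4B/y_a^2$ nodes there, and a good cell retains at least $m\ell/(16y_a^2)$.

First consider a window whose cells are all good. For each of its cells $I$ and each $y\in I$,

$$\int_I\varphi^2\le2\ell\,\varphi(y)^2+2\ell^2\int_I(\varphi')^2.$$

Average this over the retained nodes in the right half of $I$. Each node receives a coefficient at most $32y_a^2/m\le Ce^{2rw}/m$.

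Next consider a window $I$ containing a bad cell. Its nodes satisfy $w\ge cm\ell/\sqrt n\ge cm^{1/3}$. Choose one retained node from the right half of each of $L$ good cells. These nodes are $\ell/2$-separated, so their Lagrange basis polynomials are bounded by $(4L)^L$ on $I$.

Let $q$ be the polynomial of degree less than $L$ that interpolates $\varphi$ at these nodes. By Rolle's theorem, $(\varphi-q)^{(L-1)}$ has a zero in $I$, so it is bounded on $I$ by $|I|^{1/2}\|\varphi^{(L)}\|_{L^2(I)}$. The interpolation remainder formula at $L-1$ of the nodes gives

$$\|\varphi-q\|_{L^2(I)}\le\frac{|I|^L}{(L-1)!}\|\varphi^{(L)}\|_{L^2(I)}\le L(2e\ell)^L\|\varphi^{(L)}\|_{L^2(I)}.$$

Therefore,

$$\int_I\varphi^2\le(4L)^{2L+2}\sum_{\text{chosen }y}\varphi(y)^2+2L^2(2e\ell)^{2L}\int_I(\varphi^{(L)})^2.$$

Because $L=O(\log m)$ and $w\ge cm^{1/3}$, the first coefficient is at most $e^{2rw}/m$ at each chosen node.

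Finally, sum over the windows. By Plancherel's theorem and evenness, $\|\varphi^{(t)}\|_{L^2(0,\infty)}\le\Omega^t\|\varphi\|_{L^2(0,\infty)}$. As $\ell\Omega=1/20$, the derivative terms total at most $\frac12\int_0^\infty\varphi^2$. Moving them to the left proves Eq. (11). □

Below, $\operatorname{avg}$ denotes a uniform average.

**Lemma 4.** *W.h.p., $\sum_{w\in P}\min(1,w)\le3m$, and every light $U$ admits $\gamma_U:P\setminus U\to\mathbb R$ such that*

$$\big|\operatorname{avg}_{P\setminus U}\gamma_U(w)e^{-tw}-k_1(t)\big|\le d^{-2}\qquad(2r\le t\le2R),\tag{12}$$

$$\operatorname{avg}_{P\setminus U}\gamma_U(w)^2e^{-2rw}\le1+C/d.\tag{13}$$

*Proof.* The first claim follows from Eq. (1) and Chebyshev's inequality. Put $m'=|P\setminus U|/d\in[m-1,m]$, and define

$$\mathcal F_U(\varphi)=d\big(E_{w\sim p}\varphi(\sqrt w)-\operatorname{avg}_{P\setminus U}\varphi(\sqrt w)\big),\qquad\Phi_U(\xi)=\mathcal F_U(\cos(\xi\,\cdot)).$$

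For $|\xi|\le\Omega$, the function $\psi(w)=1-\cos(\xi\sqrt w)$ lies between 0 and $2\min(1,\Omega^2w)$. We have

$$m'\Phi_U(\xi)=m\Phi_\emptyset(\xi)-\sum_{w\in U}\psi(w)+(m-m')\,d\,E_p\psi.$$

By Eq. (1), $|\Phi_U|\le2|\Phi_\emptyset|+C(B+\Omega)/m$ and $E\Phi_\emptyset(\xi)^2\le8\Omega/m$. Both $\Omega^2/m$ and $\Omega(B+\Omega)^2/m^2$ are $O(n^{-1/2})$. Thus, w.h.p., $\int_{-\Omega}^\Omega\Phi_U^2\le1$ for all light $U$ simultaneously. Fourier inversion then gives $|\mathcal F_U(\varphi)|\le\|\varphi\|_{L^2(0,\infty)}$ on $\mathcal B$.

By Lemma 3, $\mathcal F_U$ is bounded in the Hilbert norm defined by the right side of Eq. (11). The Hahn–Banach and Riesz theorems give functions $\eta$ and $H$, with $\eta(w)=0$ for $w>Y^2$, such that for all $\varphi\in\mathcal B$,

$$\mathcal F_U(\varphi)=\frac1{m'}\sum_{P\setminus U}\eta(w)\varphi(\sqrt w)+\int_Y^\infty H\varphi,\qquad\frac1{m'}\sum_{P\setminus U}\eta^2e^{-2rw}+\|H\|_2^2\le C.\tag{14}$$

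In particular, $\frac1{m'}\sum|\eta|\le C(de^{2rY^2})^{1/2}\le d^2$.

For $2r\le t\le2R$, truncate the Fourier transform of $e^{-ty^2}$ to $[-\Omega,\Omega]$. This changes the function by $O(e^{-\Omega^2/(8R)})=O(d^{-5})$ in both $L^2$ and $L^\infty$. Also, the $L^2(Y,\infty)$ norm of $e^{-ty^2}$ is $O(d^{-2})$. Inserting the truncated function into Eq. (14) and dividing by $d$ gives

$$k_1(t)=\operatorname{avg}_{P\setminus U}(1+\eta(w))e^{-tw}+O(d^{-3}).$$

So $\gamma_U=1+\eta$ satisfies Eq. (12).

For Eq. (13), write $\gamma_U^2=2\gamma_U-1+\eta^2$. By Eq. (12), the first claim, and Eq. (14), the average is at most $2(1+d^{-2})-(1-C/d)+C/d$. □

From now on we condition on a pool $P$ satisfying Lemma 4. Its arrangement in the $m$ circulant matrices is uniformly random. Hence each row is a uniform ordered sample of $d$ distinct elements of $P$.

**Lemma 5.** *Let $v$ be such a sample and $S$ its set of entries. There is a function $\omega$ such that, for all $z\in[2r,2R]^d$,*

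$$\big|E[\omega(S)e^{-v^tz}]-k(z)\big|\le C/d,\qquad E[\omega(S)^2e^{-2r\Sigma(S)}]\le C.$$

*Proof.* Set $\gamma_U=0$ when $U$ is not light. Define

$$U_j=\{v_1,\dots,v_j\},\qquad\Gamma_j=\prod_{t\le j}\gamma_{U_{t-1}}(v_t),\qquad X_j=\Gamma_je^{-\sum_{t\le j}z_tv_t}.$$

Given the past, $v_j$ is uniform on $P\setminus U_{j-1}$. Eq. (13) thus gives $E[\Gamma_j^2e^{-2r\Sigma(U_j)}]\le(1+C/d)^j\le C$.

By Maclaurin's inequality for elementary symmetric means,

$$E\exp\Big(\sum_{t\le d}\min(1,\Omega^2v_t)\Big)\le\big(\operatorname{avg}_Pe^{\min(1,\Omega^2w)}\big)^d\le e^{6\Omega^2}.$$

It follows that

$$E\big[e^{-2r\Sigma(U_j)}\mathbf 1\{U_j\text{ not light}\}\big]\le e^{-2rB}+e^{6\Omega^2-B}\le2d^{-4}.$$

Since $|X_j|\le|\Gamma_j|e^{-2r\Sigma(U_j)}$, the Cauchy–Schwarz inequality gives $E|X_j|\le C$ and $E[|X_j|\mathbf 1\{U_j\text{ not light}\}]\le Cd^{-2}$. With Eq. (12), this yields $|EX_j-k_1(z_j)EX_{j-1}|\le Cd^{-2}$. Hence $|EX_d-k(z)|\le C/d$.

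Let $\omega(S)$ be the average of $\Gamma_d$ over the orderings of $S$. The first claim follows because $k$ is symmetric, and the second follows from Jensen's inequality. □

**Lemma 6.** *Let $b_{jt}\in[0,1]$ satisfy $b_{jt}\ge1-\alpha_j$ for $1\le j,t\le d$, and put $\bar b_j=\operatorname{avg}_tb_{jt}$. For a uniform permutation $\pi$,*

$$\Big|E\prod_jb_{j\pi(j)}-\prod_j\bar b_j\Big|\le\frac1d\Big(\sum_j\alpha_j\Big)^2.$$

*Proof.* Let $\Pi_j(\pi)=\prod_{i<j}b_{i\pi(i)}$. Take an independent uniform $t$, and obtain $\pi'$ from $\pi$ by exchanging the values $t$ and $\pi(j)$. Then $\pi'$ is uniform and $\pi'(j)=t$, so

$$E[(b_{j\pi(j)}-\bar b_j)\Pi_j(\pi)]=E[(b_{jt}-\bar b_j)(\Pi_j(\pi')-\Pi_j(\pi))].$$

The last difference vanishes unless $\pi(i)=t$ for some $i<j$, and then its absolute value is at most $\alpha_i$. The expectation is thus at most $\alpha_j\sum_i\alpha_i/d$ in absolute value. Telescoping over $j$ proves the claim. □

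*Proof of Theorem 3.* Put $\zeta=z-2r\mathbf 1$. For permuted ACRF, replace $\zeta$ by its random rearrangement. Define

$$\Theta(S)=\omega(S)e^{-2r\Sigma(S)},\qquad\alpha(w)=\min(1,2hw),\qquad\alpha(S)=\sum_{w\in S}\alpha(w).$$

Then $1-\alpha(w)\le e^{-w\zeta_j}\le1$. Lemma 5 gives

$$E\hat k(z)=k(z)+O(1/d),\qquad E[\Theta(S)^2(1+\alpha(S))^4]\le C.\tag{15}$$

Write $u_j=W_{0j}$ and $v_j=W_{\Delta,j+\Delta}$, and let $S,S'$ be the sets of entries of $u,v$. The pair $(u,v)$ is uniform subject to the coincidences in Eq. (2), and

$$E\hat k(z)^2=\operatorname{avg}_{\Delta\in\mathbb Z_d}E\Big[\Theta(S)\Theta(S')\prod_je^{-u_j\zeta_j-v_j\zeta_{j+\Delta}}\Big].\tag{16}$$

We evaluate this in four steps.

*Step 1: independent coincidences.* We replace $J_\Delta$ by a set that contains each index independently with probability $1/m$. We write $E^*$ for the resulting expectation.

If $\Delta$ has order $q\ge2$, the shift by $\Delta$ has $d/q$ cycles. On one cycle, a given pattern with $t$ indices outside $J_\Delta$ has probability

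$$m^{-q}\big((m-1)^t+(-1)^t(m-1)\big),$$

by counting proper colorings of a cycle. Its probability in the independent model is $m^{-q}(m-1)^t$. The total variation distance is therefore at most $dm(2/m)^q\le d^2m^{-q/2}$. This is at most $1/d$ when $q\ge q_0:=6\log d/\log m$.

Since $d$ is a power of 2, fewer than $q_0$ elements of $\mathbb Z_d$ have order below $q_0$. Given any coincidence set, the expectation in Eq. (16) is bounded in absolute value by $E\Theta^2\le C$. The replacement thus changes Eq. (16) by $O(q_0/d)$.

*Step 2: factorization.* Under $E^*$, the pairs $(u_j,v_j)$ are exchangeable, and their law does not depend on $\Delta$. For scalars $a,b\ge0$, define

$$\theta(a)=\operatorname{avg}_te^{-a\zeta_t},\qquad\varepsilon_\Delta(a,b)=\operatorname{avg}_t(e^{-a\zeta_t}-\theta(a))(e^{-b\zeta_{t+\Delta}}-\theta(b)).$$

Apply Lemma 6 with $b_{jt}=e^{-u_j\zeta_t-v_j\zeta_{t+\Delta}}$ and $\alpha_j=\alpha(u_j)+\alpha(v_j)$. By Eq. (15), at a cost of $O(1/d)$ we may replace the product in Eq. (16) by

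$$\prod_j\big(\theta(u_j)\theta(v_j)+\varepsilon_\Delta(u_j,v_j)\big).$$

Expand this to first order in the $\varepsilon_\Delta$ terms. The linear term vanishes on averaging over $\Delta$, because $\operatorname{avg}_\Delta\varepsilon_\Delta=0$. All factors stay in $[0,1]$ along the expansion, so the remainder is at most

$$\sum_{j\ne j'}|\varepsilon_\Delta(u_j,v_j)\,\varepsilon_\Delta(u_{j'},v_{j'})|.\tag{17}$$

*Step 3: the remainder.* For fixed $a,b$, we claim that

$$E\operatorname{avg}_\Delta\varepsilon_\Delta(a,b)^2\le\kappa\,\alpha(a)^2\alpha(b)^2,$$

where $\kappa=1$ for ACRF and $\kappa=C/d$ for permuted ACRF. The first case is immediate.

In the second case, $\Delta=0$ contributes at most $\alpha(a)^2\alpha(b)^2/d$. For $\Delta\ne0$, expand the square as an average over $(t,t')$. At most $3d$ of these $d^2$ terms have a repeated index among $t,t+\Delta,t',t'+\Delta$. In each other term, condition on the permutation at three of the indices. The fourth factor is drawn from the remaining $d-3$ entries of a centered sequence. Its conditional mean is therefore at most $3/(d-3)$ times its uniform bound. This proves the claim.

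We now use the Cauchy–Schwarz inequality, the bound $2|\Theta(S)\Theta(S')|\le\Theta(S)^2+\Theta(S')^2$, and the symmetry between $u$ and $v$. They show that Eq. (17) contributes at most

$$\kappa\,E^*\Big[\Theta(S)^2\sum_{j\ne j'}\alpha(u_j)\alpha(u_{j'})\alpha(v_j)\alpha(v_{j'})\Big].$$

Given $u$, the entry $v_j$ equals $u_j$ with probability $1/m$ and is otherwise uniform on $P\setminus S$. The mean of $\alpha$ on $P\setminus S$ is at most $C/d\le C/m$, and this remains true after one more element is removed. Hence $E^*[\alpha(v_j)\alpha(v_{j'})\mid u]\le C/m^2$. By Eq. (15), the remainder contributes $O(\kappa/m^2)$.

*Step 4: the main term.* What remains is $E^*[\Psi(S)\Psi(S')]$, where $\Psi(S)=\Theta(S)\prod_{w\in S}\theta(w)$. Lemmas 5 and 6 give $E\Psi=k(z)+O(1/d)$, and $E\Psi^2\le C$.

The set $S'$ is obtained from $S$ by keeping each element with probability $1/m$ and refilling uniformly from $P\setminus S$. This Markov operator commutes with all permutations of $P$. The functions on $d$-subsets decompose into orthogonal, pairwise nonisomorphic irreducible spaces $V_0,\dots,V_d$ (see Filmus 2016). Here $V_0$ consists of the constants, and $V_t$ contains

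$$\prod_{i=1}^t\big(\mathbf 1\{a_i\in S\}-\mathbf 1\{b_i\in S\}\big)$$

for distinct $a_1,b_1,\dots,a_t,b_t\in P$. The operator acts on $V_t$ by a scalar $\vartheta_t$.

To compute $\vartheta_t$, apply the operator to this function at a set containing every $a_i$ and no $b_i$, and expand the product. Given that $t-q$ specified elements are kept, the number refilled is binomial with parameters $d-t+q$ and $1-1/m$. Its $q$-th factorial moment gives

$$\vartheta_t=m^{-t}\sum_{q=0}^t(-1)^q\binom tq\prod_{i=0}^{q-1}\frac{(m-1)(d-t+q-i)}{(m-1)d-i}.$$

Each ratio lies in $[1-t/d,1]$, so each product is within $t^2/d$ of 1. For $t\ge1$, the signed binomial coefficients sum to zero. Thus $|\vartheta_t|\le(2/m)^tt^2/d\le2/d$, and

$$E^*[\Psi(S)\Psi(S')]=k(z)^2+O(1/d).$$

Combining the four steps with Eq. (15), we obtain

$$E(\hat k(z)-k(z))^2\le C\Big(\frac{\log d}{d\log m}+\frac\kappa{m^2}\Big).$$

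This proves the permuted case. For ACRF, the first term in parentheses is at most $4/d$ if $m\ge d^{1/4}$, and at most $m^{-2}$ otherwise. □

Finally, we combine the bounds.

**Corollary 1.** *In the setting of Section 2, the worst-case value of $\mathcal E$ is*

- *$(m^{-2}+d^{-1})d^{o(1)}$ for ACRF with $1\le m\le d$;*
- *$d^{-o(1)}$ for permuted ACRF with $m=o(\log^{3/2}d)$;*
- *$d^{-1+o(1)}$ for permuted ACRF with $C_0\log^{3/2}d\le m\le d$.*

*In each case, the upper bound holds w.h.p. for each distribution fixed before the features are drawn, and the lower bound holds w.h.p. for one such distribution.*

*Proof.* The lower bounds are Eqs. (7), (6), and (5), respectively. If $m\ge C_0\log^{3/2}d$, use the linear model $\hat k(x+r\mathbf 1)$. Integrate Theorem 3 over $x$ and apply Markov's inequality, losing a factor $\log d$. For smaller $m$, the zero model gives $\mathcal E\le1\le Cm^{-2}\log^3d$. □

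## 5 Conclusion

We determined how many circulant matrices ACRF needs for the exponential-semigroup kernel in its nondegenerate scaling. Optimal output weights improve the dependence on $m$ to $m^{-2}$, and no further up to factors $d^{o(1)}$. After a random permutation of the input, order $\log^{3/2}d$ matrices are necessary for any polynomial rate and sufficient for the rate of independent features, up to logarithmic factors.

The results are asymptotic, concern worst-case input distributions, and assume that $D/d$ is fixed. They do not contradict the covariance formulas or the experiments of Mukuta et al. The weights $\omega$ may be negative, and we proved their existence without giving a fast algorithm for them. Such an algorithm, the case $r=0$, and growing $D/d$ remain open.

## References

Avron, H.; Kapralov, M.; Musco, C.; Musco, C.; Velingker, A.; and Zandieh, A. 2017. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. In *ICML*.

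Bach, F. 2017. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18.

Bobkov, S. G. 2005. Generalized symmetric polynomials and an approximate de Finetti representation. *Journal of Theoretical Probability* 18.

Choromanski, K., and Sindhwani, V. 2016. Recycling randomness with structure for sublinear time kernel expansions. In *ICML*.

Dick, J.; Goda, T.; and Murata, H. 2021. Toeplitz Monte Carlo. *Statistics and Computing* 31.

Ehler, M.; Gräf, M.; and Oates, C. J. 2019. Optimal Monte Carlo integration on closed manifolds. *Statistics and Computing* 29.

Filmus, Y. 2016. An orthogonal basis for functions over a slice of the Boolean hypercube. *Electronic Journal of Combinatorics* 23(1).

Gröchenig, K. 1992. Reconstruction algorithms in irregular sampling. *Mathematics of Computation* 59.

Le, Q.; Sarlós, T.; and Smola, A. 2013. Fastfood: Approximating kernel expansions in loglinear time. In *ICML*.

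Mahabadi, S.; Silwal, S.; and Wagner, T. 2026. Random Fourier features in near-linear time. *arXiv:2610.14751*.

Migliorati, G., and Nobile, F. 2018. Stable high-order randomized cubature formulae in arbitrary dimension. *arXiv:1812.07761*.

Mukuta, Y.; Ushiku, Y.; and Harada, T. 2018. Alternating circulant random features for semigroup kernels. In *AAAI*.

Yang, J.; Sindhwani, V.; Fan, Q.; Avron, H.; and Mahoney, M. W. 2014. Random Laplace feature maps for semigroup kernels on histograms. In *CVPR*.

Yehudai, G., and Shamir, O. 2019. On the power and limitations of random features for understanding neural networks. In *NeurIPS*.

Yu, F. X.; Kumar, S.; Rowley, H.; and Chang, S.-F. 2015. Compact nonlinear maps and circulant extensions. *arXiv:1503.03893*.
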